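# The complexity of recognizing nice convex sets and vertically nice functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lin, Liu and Lourenço showed that facial reduction leads to a simplified Fenchel dual when the functions involved are *vertically nice*, a property built on their notion of a *nice convex set*. We determine how hard these hypotheses are to verify. For sets and functions given by rational semidefinite representations, deciding niceness or vertical niceness is complete for the universal theory of the reals. Hardness persists for compact second-order cone representable sets that are known to be facially and tangentially exposed, and for such sets the problem is co-NP-hard already in dimension four. For arbitrary compact convex sets in $\mathbb R^n$, niceness is a Borel property if $n\le2$ and is complete coanalytic if $n\ge3$. It is equivalent to facial exposedness together with a Borel condition exactly when $n\le3$. All the lower bounds come from one construction. Finally, we show that the conic lifting of an unbounded nice closed convex set need not be nice, and that one extra variable repairs this.

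## 1 Introduction

Let $f$ and $g$ be closed proper convex functions on $\mathbb R^n$ whose domains intersect. We are interested in duals of the problem

$$\inf_x\ f(x)+g(x).\tag{1.1}$$

Its Fenchel dual may have a smaller value or may be unattained. Lin, Liu and Lourenço [6] remove both defects by facial reduction. Let $F^1_{\min}$ and $F^2_{\min}$ be the smallest faces of $\operatorname{dom}f$ and $\operatorname{dom}g$ that contain $\operatorname{dom}f\cap\operatorname{dom}g$. If $f$ and $g$ are vertically nice, then

$$\sup_{\lambda,v,w}\ -f^*(-\lambda-v)-\sigma_{\operatorname{aff}F^1_{\min}}(v)-g^*(\lambda-w)-\sigma_{\operatorname{aff}F^2_{\min}}(w)\tag{1.2}$$

has the same value as (1.1) and is attained [6, Theorem 4.13]. We call this *strong duality*. The same hypothesis underlies the extended dual of [6, Theorem 6.5].

One could try to improve these results by weakening the hypothesis, or by replacing it with an equivalent one that is easier to check. The first route is closed for functions with nice domains, by a short converse (Proposition 2.3). This paper proves lower bounds for the second.

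### 1.1 Previous works

Nice cones go back to Borwein and Wolkowicz [3]. Pataki related them to closedness of linear images [11] and to extended duals [13]. He also proved that they are facially exposed and conjectured the converse [12]. Roshchina [17] disproved the conjecture. Roshchina and Tunçel [18] then found a stronger necessary condition, *tangential exposedness*, and showed that it is not sufficient either. In the other direction, *amenable* cones are nice [8], but nice cones need not be amenable [9]. Niceness for general sets and functions was introduced in [6]. Scott [21] independently developed facial reduction for (1.1).

These works separate the classes by examples. We are not aware of earlier results on the complexity of recognizing niceness. Among related questions, Ramana [15] placed semidefinite feasibility in NP $\cap$ co-NP in the real number model, and Pataki [14] did the same for recognizing badly behaved semidefinite systems. Convexity of quartic polynomials is NP-hard to decide [1].

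Our coanalyticity results follow the pattern of Mazurkiewicz's theorem on differentiable functions, see [5, Section 33]. The closest result that we know is [22, Theorem 6]. It uses well-founded trees to show that closedness of certain three-dimensional images of entropy cones is $\Pi^1_1$-complete. Our construction also turns on whether a projection is closed.

### 1.2 Our contributions

(a) For rational semidefinite representations, niceness and vertical niceness are $\forall\mathbb R$-complete (Theorems 4.1 and 4.3). For sets, hardness holds even if the input is compact, second-order cone representable, facially and tangentially exposed, and either amenable or not nice.

(b) For second-order cone representations, the problems are co-NP-hard for functions on $\mathbb R^2$, for compact sets in $\mathbb R^3$, and for sets as in (a) in $\mathbb R^4$ (Theorem 4.4). For convex sets given by universal formulas, niceness is $\forall\exists\mathbb R$-hard (Theorem 4.5).

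(c) Niceness of arbitrary compact convex sets is complete coanalytic from dimension three on. From dimension four on, this is witnessed by facially and tangentially exposed sets. Vertical niceness of continuous convex functions on a closed half-space is complete coanalytic from dimension two on. All three thresholds are sharp (Theorem 5.1).

(d) It is left open in [6] whether compactness can be dropped from their Theorem 4.5(ii) on conic liftings. It cannot, but a closed convex set is nice if and only if a certain cone with one more variable is nice (Theorem 6.2).

Section 2 collects preliminaries and Section 3 contains the construction. We apply it to finite descriptions in Section 4 and to arbitrary sets and functions in Section 5. Section 6 treats cones, and Section 7 concludes.

## 2 Notation and Preliminaries

The proofs for this section are in Appendix A. We write $\delta_C$, $\sigma_C$, $T_C(z)$ and $N_C(z)$ for the indicator function, support function, tangent cone and normal cone of a convex set $C$. Faces are nonempty, and $f_{|F}:=f+\delta_F$. The symbol $\boxdot$ denotes an infimal convolution that is attained wherever it is finite.

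**Niceness.** Following [6], a face $F$ of $C$ is *nice* if $\sigma_F=\sigma_C\boxdot\sigma_{\operatorname{aff}F}$, and $C$ is *nice* if all its faces are. A face of $\operatorname{epi}f$ is *vertical* if it is stable under upward translations. A proper convex function $f$ is *vertically nice* if all vertical faces of $\operatorname{epi}f$ are nice. By [6, Corollary 4.9], this holds if and only if $\operatorname{dom}f$ is nice and

$$(f_{|F})^*=f^*\boxdot\sigma_{\operatorname{aff}F}\tag{2.1}$$

for every face $F$ of $\operatorname{dom}f$.

**Lemma 2.1 (Extension property).** *Equation (2.1) holds if and only if every affine minorant of $f_{|F}$ agrees on $F$ with an affine minorant of $f$. In particular, a face $F$ of $C$ is nice if and only if every affine function that is nonnegative on $F$ agrees on $F$ with one that is nonnegative on $C$.*

Thus $C$ itself and its extreme points are always nice faces. If $\operatorname{dom}f$ is a closed half-space, then $f$ is vertically nice exactly when its affine minorants on the boundary hyperplane extend.

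**Lemma 2.2 (Witnesses of non-niceness).** *A convex set $C\subseteq\mathbb R^n$ is not nice if and only if there are $a_0,\dots,a_n\in C$, with barycenter $\bar a$, and an affine function $\ell$ such that:*

- *(N1) there are no $p,q\in C$ and $\lambda\ge1$ with $p+\lambda q=(1+\lambda)\bar a$ and $\ell(p)<0$;*
- *(N2) there is no affine $\ell'$, nonnegative on $C$, with $\ell'(a_i)=\ell(a_i)$ for all $i$.*

*A proper convex function $f$ is not vertically nice if and only if such a witness exists for $C=\operatorname{epi}f$ with, in addition, $\bar a-(0,1)\in C$.*

**Proposition 2.3 (Necessity of vertical niceness).** *Let $f$ be closed, proper and convex with a nice domain. Then $f$ is vertically nice if and only if (1.1) and (1.2) satisfy strong duality whenever $g$ is an affine function plus the indicator of an affine set meeting $\operatorname{dom}f$.*

**Other exposedness properties.** A closed convex set $C$ is *tangentially exposed* [18] if $T_C(z)\cap\operatorname{span}(F-z)=T_F(z)$ for all faces $F$ and all $z\in F$. It is *amenable* [9] if, for each face $F$ and each bounded $B\subseteq\operatorname{aff}F$, there is $\kappa$ with $\operatorname{dist}(\cdot,F)\le\kappa\operatorname{dist}(\cdot,C)$ on $B$. Nice closed convex sets are facially exposed [6, Corollary 6.6].

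**Representations and complexity classes.** A *semidefinite representation* of $C$ is a linear matrix inequality (LMI) with rational coefficients such that $C=\{x\mid\exists z:\ \mathcal A(x,z)\succeq0\}$. It is a *second-order cone (SOC) representation* if it is block diagonal with blocks of order at most two. Functions are assumed proper and are represented by their epigraphs.

The classes $\exists\mathbb R$, $\forall\mathbb R$ and $\forall\exists\mathbb R$ consist of the problems that reduce in polynomial time to deciding sentences over the real field with the indicated quantifier prefix. One has co-NP $\subseteq\forall\mathbb R\subseteq\forall\exists\mathbb R$.

We use two results of Ramana [15] about an LMI $\mathcal A(z)\succeq0$ with real coefficients.

- (R1) There is a second LMI that is feasible exactly when the first is infeasible.
- (R2) If the first is feasible, there is an LMI in $(c,\beta)$ and auxiliary variables whose projection is $\{(c,\beta)\mid\langle c,z\rangle\le\beta\text{ whenever }\mathcal A(z)\succeq0\}$.

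Both systems can be written down in polynomial time. Their coefficients are fixed rational affine functions of the coefficients of $\mathcal A$.

**Descriptive set theory.** A subset of a Polish space is *analytic* if it is the projection of a Borel set, and *coanalytic* if its complement is analytic. A coanalytic set is *complete* if every coanalytic subset of the Cantor space is its preimage under a continuous map. Such a set is not analytic.

Let $\mathrm{Tr}$ be the compact space of trees on $\mathbb N$. The trees without an infinite branch form a complete coanalytic set $\mathrm{WF}$ [5, Theorem 27.1]. By the Lusin–Novikov theorem, a Borel set with countable sections has a Borel projection [5, Theorem 18.10].

## 3 Convex Sets from Lower Semicontinuous Functions

### 3.1 The basic construction

**Definition 3.1 (Profiles).** *A* profile *is a lower semicontinuous function $\rho:\mathbb R^m\to[0,+\infty]$ with $\rho(0)=0$ whose domain $D$ is bounded, is convex and has $0$ in its interior. We write $K:=\operatorname{cl}D$ and call $Z:=K\setminus D$ the* defect *of $\rho$.*

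A profile need not be a convex function. On the half-space $H:=\mathbb R^m\times\mathbb R_+$ define

$$\gamma_\rho(x,y):=\sup_{s\in D}\{\langle s,x\rangle-y\rho(s)\},\qquad G_\rho(x,y):=\gamma_\rho(x,y)+\|x\|^2+y^2,$$

and let both functions be $+\infty$ outside $H$. They are closed and convex, and

$$0\le\gamma_\rho(x,y)\le\gamma_\rho(x,0)=\sigma_K(x)\quad\text{on }H.\tag{3.1}$$

Finally, put

$$C_\rho:=\{z\mid G_\rho(z)\le1\},\qquad f_\rho(\xi,y):=\gamma_\rho((\xi,-1),y).$$

The set $C_\rho$ is a compact convex subset of the unit ball of $\mathbb R^{m+1}$. The function $f_\rho$ is defined on $\mathbb R^m$ when $m\ge2$. For $x\neq0$, let $K^x:=\partial\sigma_K(x)$ be the face of $K$ exposed by $x$.

**Theorem 3.2 (Properties of the construction).** *Let $\rho$ be a profile.*

*(i) $C_\rho$ is nice if and only if $\gamma_\rho$ is vertically nice, if and only if $Z=\varnothing$.*

*(ii) If $D\cap K^x$ is dense in $K^x$ for every $x\ne0$, then $C_\rho$ is facially and tangentially exposed, and $\gamma_\rho$ has a subgradient at every point of $H$.*

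*(iii) If $K=\operatorname{conv}\{\rho\le M\}$ for some finite $M$, then $C_\rho$ is amenable.*

*(iv) Let $m\ge2$. If $Z=\varnothing$, then $f_\rho$ is vertically nice. If $K^x\subseteq Z$ for some $x$ with $x_m<0$, then it is not.*

*Proof.* We drop the subscript $\rho$ and begin with three computations.

*Subgradients.* The function $\gamma$ is the support function of
$$E:=\operatorname{conv}\{(s,-t)\mid t\ge\rho(s)\},$$
whose projection to $\mathbb R^m$ is $D$. We check that $E$ is closed. Take a sequence in $E$ converging to $(s,-t)$, and write its terms as convex combinations of $m+2$ generating points. Along a subsequence, the weights converge to some $\lambda_i$ and the first components converge to some $s_i\in K$. Then $s=\sum_{\lambda_i>0}\lambda_is_i$. Since $\rho$ is nonnegative and lower semicontinuous, $\sum_{\lambda_i>0}\lambda_i\rho(s_i)\le t$. Hence $(s,-t)\in E$. By [16, Corollary 23.5.3],

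$$\text{the projection of }\partial\gamma(x,0)\text{ to }\mathbb R^m\text{ is }D\cap K^x\qquad(x\neq0).\tag{3.2}$$

*Faces.* Let $F:=C\cap\{y=0\}$, which we identify with $\{x\mid\sigma_K(x)+\|x\|^2\le1\}$. A point with $G<1$ lies in $\operatorname{int}C$ or in $\operatorname{ri}F$. As $G$ is strictly convex, the faces of $C$ are $C$, $F$ and the single points where $G=1$. So $F$ is the only face at which niceness, tangential exposedness or amenability can fail.

*Normals.* Let $x$ be a boundary point of $F$ in $\mathbb R^m$, and let $P(x)$ be the projection of $N_C(x,0)$ to $\mathbb R^m$. We claim that

$$N_F(x)=\mathbb R_+(K^x+2x),\qquad P(x)=\{0\}\cup\mathbb R_+\big((D\cap K^x)+2x\big).\tag{3.3}$$

The first equality is [16, Corollary 23.7.1]. In the second, "$\supseteq$" follows from (3.2), because subgradients of $G$ at $(x,0)$ are normal to $C$.

For "$\subseteq$", let $(w,\tau)\in N_C(x,0)$. The point $(0,\frac12)\in\operatorname{int}H$ has $G<1$. By [16, Theorems 28.2 and 28.3], there is $\mu\ge0$ such that $(x,0)$ minimizes $\mu G-\langle(w,\tau),\cdot\rangle$ over $H$. If $\mu=0$, then $w=0$. Otherwise $(w,\tau)/\mu\in\partial\gamma(x,0)+(2x,0)$, and (3.2) applies.

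(i) Since $F$ is compact, Lemma 2.1 says that $F$ is nice exactly when $P(x)=N_F(x)$ at all its boundary points. For $s\in K^x$, the number $\langle s+2x,x\rangle=\sigma_K(x)+2\|x\|^2$ is positive and independent of $s$. Distinct points of $K^x$ therefore give distinct rays in (3.3), so $P(x)=N_F(x)$ means $K^x\subseteq D$. Every ray from the origin meets the boundary of $F$, so these sets $K^x$ cover the boundary of $K$. Since $\operatorname{int}K\subseteq D$, the set $C$ is nice if and only if $Z=\varnothing$.

The affine minorants of $\gamma(\cdot,0)$ are the functions $\langle s,\cdot\rangle+b$ with $s\in K$ and $b\le0$. If $s\in D$, subtracting $y\rho(s)$ gives an extension. Conversely, if $\langle s,x\rangle-ty\le\gamma(x,y)$ everywhere, then $(s,-t)\in E$ and so $s\in D$. This proves the assertion about $\gamma$.

(ii) By (3.3), $P(x)$ is dense in $N_F(x)$. Taking polars gives $T_C(x,0)\cap\{y=0\}=T_F(x)$. At points of $\operatorname{ri}F$ this identity is trivial, so $C$ is tangentially exposed.

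The function $\gamma$ has subgradients on $\operatorname{int}H$, at the origin by (3.1), and at the remaining points of $H$ by (3.2). If $G(z)=1$ and $u\in\partial G(z)$, strict convexity gives
$$\langle u,z'-z\rangle<G(z')-1\le0\qquad\text{for all }z'\in C\setminus\{z\}.$$
So every extreme point is exposed, and clearly so is $F$.

(iii) The assumption gives $\gamma(x,y)\ge\sigma_K(x)-My$. Hence $G(x',0)\le1+My'$ for $(x',y')\in C$. Let $x$ range over a bounded set, and let $(x',y')$ be the point of $C$ nearest to $(x,0)$. Since $G(\cdot,0)$ is Lipschitz on bounded sets, there is a constant $L$ with
$$G(x,0)-1\le(L+M)\operatorname{dist}((x,0),C).$$
If $G(x,0)>1$, then $x/G(x,0)\in F$ by convexity. Thus $\operatorname{dist}(x,F)\le\|x\|\,(G(x,0)-1)$, and $F$ satisfies the required bound.

(iv) Let $Z=\varnothing$. An affine minorant of $f(\cdot,0)$ is an affine minorant of the finite convex function $\sigma_K$ on the hyperplane $x_m=-1$. It extends to a minorant of $\sigma_K$ by the Hahn–Banach theorem, and then to one of $\gamma$ by (i). Restricting to $x_m=-1$ gives the required minorant of $f$.

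Now let $K^x\subseteq Z$, where we may assume $x=(\xi,-1)$. By (3.2), $\partial\gamma(x,0)=\varnothing$. The chain rule [16, Theorem 23.9] gives $\partial f(\xi,0)=\varnothing$. Hence an affine minorant of $f(\cdot,0)$ that is tight at $\xi$ does not extend. □

### 3.2 Hiding the defect

At the cost of one dimension, the defect can be moved to non-exposed extreme points. Theorem 3.2(ii) then applies whether or not the defect is empty.

We say that a convex function $h:\mathbb R^m\to\mathbb R$ *supports* $\rho$ if $h(0)=0$, $h\le1$ on $K$, $h=1$ on $Z$, and $\{h=1\}$ contains no line segment. In this case put

$$\widetilde K:=\{(s,\tau)\mid s\in K,\ \tau\ge-1,\ h(s)+\max\{\tau,0\}^2\le1\},$$

$$\tilde\rho(s,\tau):=\begin{cases}\rho(s)&\text{if }(s,\tau)\in\widetilde K,\ \tau\ge0,\\ 1/|\tau|&\text{if }(s,\tau)\in\widetilde K,\ \tau<0,\\ +\infty&\text{otherwise.}\end{cases}$$

**Proposition 3.3 (Hidden defects).** *If $h$ supports $\rho$, then $\tilde\rho$ is a profile with defect $Z\times\{0\}$, and it satisfies the hypothesis of Theorem 3.2(ii).*

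*Proof.* The set $\widetilde K$ is compact and convex, with the origin in its interior. The function $\tilde\rho$ is lower semicontinuous because $1/|\tau|\to\infty$ as $\tau\uparrow0$. If $s\in Z$ and $(s,\tau)\in\widetilde K$, then $\tau\le0$. Hence $\operatorname{dom}\tilde\rho=\widetilde K\setminus(Z\times\{0\})$.

Let $s\in Z$. Suppose that $(s,0)$ is the midpoint of two points $(s',\tau')$ and $(s'',\tau'')$ of $\widetilde K$. Then $h=1$ on $[s',s'']$, so $s'=s''=s$. It follows that $\tau',\tau''\le0$, and both vanish. Thus $(s,0)$ is extreme. Consequently, $\operatorname{dom}\tilde\rho$ is convex and dense in $\widetilde K$.

Next, suppose that $\langle(x,\eta),\cdot\rangle$ is maximized over $\widetilde K$ at $(s,0)$. Comparison with $(s,-1)$ gives $\eta\ge0$. Comparison with $((1-\varepsilon)s,\sqrt\varepsilon)\in\widetilde K$ gives $\eta\le\sqrt\varepsilon\,\langle x,s\rangle$ for all $\varepsilon\in(0,1)$. So $\eta=0$, and $(s,-1)$ is also a maximizer. Hence $(s,0)$ is not exposed.

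Therefore every exposed point of $\widetilde K$ lies in $\operatorname{dom}\tilde\rho$. So does the relative interior of every other exposed face, as it contains no extreme point. □

**Example 3.4.** Let $K=[-1,1]$, $h(s)=s$, and $\rho(s)=\max\{0,s/(1-s)\}$ on $[-1,1)$. Then $Z=\{1\}$, and $\gamma_\rho(x,y)=x-2\sqrt{xy}+y$ for $x\ge y\ge0$. The minorant $x$ of $\gamma_\rho(x,0)=|x|$ does not extend. The set $C_{\tilde\rho}\subseteq\mathbb R^3$ is facially and tangentially exposed but not nice. This recovers the separations first found in [17, 18].

## 4 Sets and Functions with Finite Descriptions

### 4.1 An upper bound from extended duality

The definition of niceness has several quantifier alternations. Two rounds of Ramana's duality remove them.

**Theorem 4.1 (Upper bound).** *For inputs given by semidefinite representations, niceness of sets and vertical niceness of functions belong to $\forall\mathbb R$. No closedness or boundedness is assumed.*

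*Proof.* We write the conditions of Lemma 2.2 as an existential sentence of polynomial size. Any constraint $X\succeq0$ can be written as $\exists R:X=RR^{\mathsf T}$. This handles $a_i\in C$ and $\bar a-(0,1)\in C$.

In (N1), substitute $w=\lambda q$. Since $\lambda\ge1$, the condition $w/\lambda\in C$ is given by the homogenized LMI, which is linear in $\lambda$, $w$ and the auxiliary variables. The condition $\ell(p)<0$ holds if and only if
$$\begin{pmatrix}-\ell(p)&1\\1&\mu\end{pmatrix}\succeq0\quad\text{for some }\mu.$$
So (N1) states that an LMI, with coefficients polynomial in $a_0,\dots,a_n$ and $\ell$, is infeasible.

By (R2), the affine functions that are nonnegative on $C$ have a semidefinite representation of polynomial size. Adding the equations $\ell'(a_i)=\ell(a_i)$ shows that (N2) is a statement of the same kind. By (R1), both infeasibility statements are equivalent to feasibility statements of polynomial size. □

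### 4.2 Lower bounds

**Lemma 4.2 (Representable profiles).** *Let $K\subseteq\mathbb R^m$ be compact, with an SOC representation that holds strictly at some point lying over $s=0$. Let $h$ be a rational linear form plus a nonnegative rational combination of squares of rational linear forms. Suppose that $h\le1$ on $K$ and that $\{h=1\}$ contains no segment. Put*
$$\rho(s):=\max\Big\{0,\frac{h(s)}{1-h(s)}\Big\}\quad\text{on }K\cap\{h<1\},$$
*and $\rho:=+\infty$ elsewhere. Then the following hold.*

*(i) $\rho$ is a profile supported by $h$, with $Z=K\cap\{h=1\}$.*

*(ii) SOC representations of $\gamma_\rho$, $C_\rho$, $\gamma_{\tilde\rho}$, $C_{\tilde\rho}$ and, if $m\ge2$, $f_\rho$ can be computed in polynomial time.*

*(iii) If $Z=\varnothing$, then $C_\rho$ and $C_{\tilde\rho}$ are amenable.*

*Proof.* (i) Strict feasibility gives $0\in\operatorname{int}K$. The set $K\cap\{h<1\}$ is convex, and it is dense in $K$ because $h(0)=0$. On $K$, the function $\rho$ is continuous as a map into $[0,+\infty]$.

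(ii) The epigraph of $\rho$ is the projection of the system
$$s\in K,\qquad t\ge0,\qquad h(s)\le r,\qquad\begin{pmatrix}t+1&1\\1&1-r\end{pmatrix}\succeq0.$$
Each square in $h$ takes one auxiliary variable and one block of order two. The system is strictly feasible with $s=0$, $r=\frac14$ and $t=1$.

The epigraph of $\tilde\rho$ is a union of two sets. The first is obtained by adding $\tau\ge0$ and $r+\tau^2\le1$ to the system above, and it is strictly feasible with $\tau=\frac12$. The second is given by
$$s\in K,\qquad\tau\ge-1,\qquad\begin{pmatrix}t&1\\1&-\tau\end{pmatrix}\succeq0,$$
and it is strictly feasible with $\tau=-\frac12$ and $t=3$.

For a strictly feasible LMI $A_0+\sum_i v_iA_i\succeq0$, conic duality [2, Theorem 2.4.1] says that $\langle c,v\rangle\le\alpha$ holds for all solutions if and only if some $Y\succeq0$ with the same block structure satisfies
$$\langle A_i,Y\rangle=-c_i\ \text{ for all }i\ge1,\qquad\langle A_0,Y\rangle\le\alpha.$$
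These conditions are linear in $(c,\alpha,Y)$. They represent $\gamma_\rho$, and they represent $\gamma_{\tilde\rho}$ as the maximum of two functions. The other three objects are obtained by adding squares or fixing a coordinate.

(iii) Here $\rho$ is bounded on $K$. Also, $\tilde\rho$ is bounded on the points of $\widetilde K$ with $\tau\ge0$ or $\tau=-1$, and their convex hull is $\widetilde K$. Apply Theorem 3.2(iii). □

**Theorem 4.3 (Completeness).** *For inputs given by semidefinite representations, niceness and vertical niceness are $\forall\mathbb R$-complete. Hardness holds for SOC representations of:*

*(i) compact sets that are facially and tangentially exposed, and are either amenable or not nice;*

*(ii) closed functions whose domain is a closed half-space and that have a subgradient at each of its points.*

*Proof.* Schaefer [19] proved that the following problem is $\exists\mathbb R$-complete: given a graph, can its vertices be placed in the plane, coincidences allowed, so that all edges have length one? Joining components by bridges does not change the answer. So we may assume that the graph is connected, with vertices $0,\dots,k$ and a nonempty edge set $\mathcal E$.

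For $s=(s_1,\dots,s_k)\in(\mathbb R^2)^k$ and $s_0:=0$, put
$$K:=\{s\mid\|s_i-s_j\|^2\le1\ \ \forall ij\in\mathcal E\},\qquad h(s):=\frac1{|\mathcal E|}\sum_{ij\in\mathcal E}\|s_i-s_j\|^2.$$
By connectivity, $K$ is compact and $h$ is positive definite. Hence Lemma 4.2 applies, and $Z$ is the set of valid placements with $s_0=0$.

By Theorem 3.2 and Proposition 3.3, $C_{\tilde\rho}$ is nice, and $\gamma_{\tilde\rho}$ is vertically nice, exactly when no placement exists. These results and Lemma 4.2(iii) also give the properties in (i) and (ii). Membership is Theorem 4.1. □

Next we fix the dimension. We use a deformed cube with a large planar shadow, as in [4]. Encoding an NP-hard problem by a single square goes back to Pardalos and Vavasis [10].

**Theorem 4.4 (Fixed dimension).** *For inputs given by SOC representations, the following are co-NP-hard: vertical niceness of functions on $\mathbb R^2$ whose domain is a closed half-plane; niceness of compact sets in $\mathbb R^3$; and niceness of sets in $\mathbb R^4$ with the properties in Theorem 4.3(i).*

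*Proof.* Take a 3-SAT formula in $N$ variables. Put $z_{N+1}:=0$ and define a polytope $\Pi\subseteq\mathbb R^N$ by
$$|z_i|\le1+z_{i+1}/8\qquad(i=1,\dots,N)\tag{4.1}$$
and one inequality for each clause. The clause inequality says that the sum of its three literals is at least $-2$, where the $i$th variable is read as $z_i$ and its negation as $-z_i$.

Square (4.1), multiply by $64^{1-i}$ and sum over $i$. The squares telescope, and we get
$$z_1^2\le\Lambda(z):=\sum_{i=1}^N64^{1-i}(1+z_{i+1}/4).\tag{4.2}$$
Equality holds exactly when all inequalities in (4.1) are tight.

The tight points correspond to the sign vectors $\epsilon\in\{\pm1\}^N$ through $z_i=\epsilon_i(1+z_{i+1}/8)$. Since (4.1) implies $|z_i|\le\frac87$, they satisfy $|z_i-\epsilon_i|\le\frac17$. A clause sum is then at least $-1-\frac37$ if $\epsilon$ satisfies the clause, and at most $-3+\frac37$ otherwise. So equality in (4.2) occurs on $\Pi$ if and only if the formula is satisfiable.

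Put
$$K:=\{(z_1,\eta)\mid z\in\Pi,\ \Lambda(z)-2\le\eta\le1\},\qquad h(s):=(s_1^2-s_2)/2.$$
All constraints are strict at $z=0$, $\eta=0$. By (4.2), $h\le1$ on $K$, and $\{h=1\}$ is a parabola. So Lemma 4.2 applies, and $Z\ne\varnothing$ exactly when the formula is satisfiable. Each $s\in Z$ is exposed in $K$ by $\nabla h(s)=(s_1,-\frac12)$.

By Theorem 3.2 and Proposition 3.3, the three reductions are given by $f_\rho$, $C_\rho$ and $C_{\tilde\rho}$. □

In particular, unless NP $=$ co-NP, the calculus rules of [6, Section 4] cannot be completed to a sound system that gives polynomial-length, efficiently checkable derivations for all nice SOC-representable sets in $\mathbb R^3$.

Theorem 4.1 relied on Ramana's dual. For more general descriptions, the lower bound rises by one level.

**Theorem 4.5 (Universal formulas).** *Niceness is $\forall\exists\mathbb R$-hard for compact convex sets given by universal formulas over the reals, even if the sets are facially and tangentially exposed.*

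*Proof.* By the usual introduction of auxiliary existential variables [20], it suffices to treat sentences
$$\forall v\in\mathbb R^{m-1}\ \exists z:\ Q(v,z)=0,$$
where $Q$ is an integer polynomial and $m\ge2$. Let $v(s)$ be the stereographic projection of the unit sphere of $\mathbb R^m$ from a pole. Define
$$\rho(s):=\begin{cases}\|s\|^2/(1-\|s\|^2)&\text{if }\|s\|<1,\\ 0&\text{at the pole},\\ \min\{\|z\|^2\mid Q(v(s),z)=0\}&\text{elsewhere on the sphere},\\ +\infty&\text{if }\|s\|>1,\end{cases}$$
with $\min\varnothing=+\infty$.

A sequence with bounded values of $\rho$ cannot approach the sphere from inside. On the sphere and away from the pole, the minimizers $z$ along such a sequence have a convergent subsequence. Hence $\rho$ is lower semicontinuous. It is a profile supported by $\|\cdot\|^2$, and $Z=\varnothing$ exactly when the sentence is true.

The epigraph of $\tilde\rho$ has an existential definition of polynomial size. A point $(x,y)$ lies in $C_{\tilde\rho}$ if and only if $y\ge0$ and
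$$\langle u,x\rangle-ty+\|x\|^2+y^2\le1\qquad\text{for all }(u,t)\in\operatorname{epi}\tilde\rho.$$
This is a universal formula. Theorem 3.2 and Proposition 3.3 finish the proof. □

## 5 Arbitrary Convex Sets and Functions

The theory in [6] does not assume finite descriptions. Let $\mathfrak C_n$ be the space of nonempty compact convex subsets of $\mathbb R^n$ with the Hausdorff metric. Let $\mathfrak F_n$ be the space of continuous convex functions on $\mathbb R^{n-1}\times\mathbb R_+$, extended by $+\infty$, with locally uniform convergence. Both spaces are Polish, and $\mathfrak C_n$ is $\sigma$-compact.

**Theorem 5.1 (Descriptive complexity).**

*(i) The nice sets form a Borel subset of $\mathfrak C_n$ if $n\le2$, and a complete coanalytic subset if $n\ge3$.*

*(ii) There is a Borel set $\mathcal B\subseteq\mathfrak C_n$ whose facially exposed members are exactly the nice sets if and only if $n\le3$. For $n\ge4$, no analytic set agrees with niceness on all facially and tangentially exposed members of $\mathfrak C_n$.*

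*(iii) The vertically nice functions form a Borel subset of $\mathfrak F_n$ if $n=1$, and a complete coanalytic subset if $n\ge2$.*

*Proof. Coanalyticity.* The negations of (N1) and (N2) are projections of $\sigma$-compact sets. Hence (N1) and (N2) are Borel in $(C,a_0,\dots,a_n,\ell)$, and non-niceness is analytic by Lemma 2.2.

For $f\in\mathfrak F_n$ and affine $\ell$, the condition $\ell\le f(\cdot,0)$ is closed. The condition that $\ell(x)-ky\le f(x,y)$ everywhere for some $k\in\mathbb N$ is $F_\sigma$. So vertical niceness is coanalytic. For $n=1$, only $\ell=f(0)$ has to be tested, and the property is $F_\sigma$.

*Hardness.* Let $m\ge2$. Identify $\{0,1\}^{\mathbb N}$ with a compact subset $\Delta$ of the unit sphere of $\mathbb R^m$ on which $s_m<0$. Enumerate the nonempty finite sequences of nonnegative integers as $v^1,v^2,\dots$. If $v^j=(k_1,\dots,k_r)$, let $U_j\subseteq\Delta$ consist of the binary sequences that begin with $0^{k_1}1\cdots0^{k_r}1$.

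On the unit ball we have $\sigma_{U_j}\le1$, with equality exactly on $U_j$. Since $\Delta\setminus U_j$ is compact, we can choose $M_j\ge j$ such that
$$b_j(s):=\max\{0,\ 1-M_j(1-\sigma_{U_j}(s))\}$$
vanishes on $\Delta\setminus U_j$. The function $b_j$ is convex, equals $1$ on $U_j$ and vanishes at the origin. For $T\in\mathrm{Tr}$, put
$$\rho_T:=\sum_{j:\ v^j\in T}b_j\quad\text{on the unit ball},$$
and $\rho_T:=+\infty$ outside it. This function is lower semicontinuous jointly in $(T,s)$.

If $s$ is in the ball but not in $\Delta$, then $\sigma_\Delta(s)<1$, so only finitely many $b_j(s)$ are nonzero. If $s\in\Delta$, then $\rho_T(s)=\infty$ exactly when $s$ encodes an infinite branch of $T$. Thus $\rho_T$ is a profile supported by $\|\cdot\|^2$, and its defect is empty if and only if $T\in\mathrm{WF}$. Moreover, $K^s=\{s\}$ for $s\in\Delta$. By Section 3, the condition $T\in\mathrm{WF}$ is equivalent to each of the following:

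- $C_{\rho_T}\subseteq\mathbb R^{m+1}$ is nice;
- $C_{\tilde\rho_T}\subseteq\mathbb R^{m+2}$ is nice;
- $f_{\rho_T}$, a function on $\mathbb R^m$, is vertically nice.

The sets $C_{\tilde\rho_T}$ are always facially and tangentially exposed.

It remains to prove continuity in $T$. Let $\gamma_T$ be $\gamma_{\rho_T}$ or $\gamma_{\tilde\rho_T}$. Replacing $s$ by $\lambda s$ with $0\le\lambda<1$ increases neither $\rho_T(s)$ nor $\tilde\rho_T(s,\tau)$. So the supremum defining $\gamma_T$ may be restricted to points of $K$, respectively $\widetilde K$, with $\|s\|<1$. At each such point the profile is finite and continuous in $T$. Hence $\gamma_T(x,y)$ is lower semicontinuous in $(T,x,y)$.

It is upper semicontinuous where $y>0$, being the maximum of a jointly upper semicontinuous function over a fixed compact set. It is upper semicontinuous where $y=0$ by (3.1). So $T\mapsto\gamma_T$ is continuous for locally uniform convergence on the half-space, and the same holds for $T\mapsto f_{\rho_T}\in\mathfrak F_m$.

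Suppose that $|\gamma_T-\gamma_{T'}|\le\varepsilon$ on the unit half-ball. By convexity, dividing either associated set by $1+\varepsilon$ puts it inside the other. Their Hausdorff distance is therefore at most $\varepsilon$. This proves the completeness assertions. It also proves (ii) for $n\ge4$, because $\mathrm{WF}$ is not analytic.

*Low dimensions.* All members of $\mathfrak C_1$ are nice, so let $n\in\{2,3\}$. For a unit vector $u$, let $F=F(C,u)$ be the face of $C$ exposed by $u$. It is a Borel function of $(C,u)$, since
$$\sigma_F(w)=\lim_{k\to\infty}\big(\sigma_C(ku+w)-k\sigma_C(u)\big).$$
For $x\in F$, put $N:=N_F(x)\cap u^\perp$. Call $w\in N$ *extendable* if $w+tu\in N_C(x)$ for some $t\in\mathbb R$. The extendable vectors form a convex cone. When $\dim F=n-1$, the cone $N$ is pointed. In that case, by Lemma 2.1, $F$ is nice exactly when all of $N$ is extendable at every $x\in F$.

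Let $\mathcal W$ consist of the tuples $(C,u,x,w)$ such that $\dim F=\dim N=n-1$ and $w$ is a non-extendable unit vector on an extreme ray of $N$. Lower bounds on the dimensions, non-extremality of $w$ and extendability are $\sigma$-compact conditions on $(C,F,u,x,w)$. Hence $\mathcal W$ is Borel.

Its sections over $C$ are countable. Indeed, there are countably many choices of $u$, because distinct facets have disjoint relative interiors that are open in the boundary. There are countably many choices of $x$, because the cones $N$ have disjoint interiors in $u^\perp$. There are at most two choices of $w$. By the Lusin–Novikov theorem, the set $\mathcal B$ of all $C$ with an empty section is Borel. It contains every nice set.

Conversely, let $C\in\mathcal B$. At a point of a facet where $\dim N=n-1$, all of $N$ is extendable. For $n=2$ this already shows that $C$ is nice.

Let $n=3$ and let $C$ be facially exposed. At a point $x$ of a facet $F$ where $\dim N=1$, the minimal face of $x$ is a proper face of $F$. A vector exposing it in $C$ projects to a nonzero extendable element of the ray $N$. So all facets are nice. Finally, each endpoint of an edge is the only zero in $C$ of an affine function that is nonnegative on $C$. Nonnegative combinations of these two functions give all nonnegative affine functions on the edge. Hence edges are nice too, and $C$ is nice. □

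Thus, for $n\ge3$, niceness is not equivalent to the existence of any certificate that ranges over a Polish space and is checked by a Borel condition. This rules out, for example, certificates made of sequences of vectors or of continuous functions.

## 6 Conic Liftings

A compact convex set $C$ is nice if and only if $\operatorname{cone}(C\times\{1\})$ is nice [6, Theorem 4.5(ii)]. This transfers our results to the classical notion of a nice cone.

**Corollary 6.1 (Nice cones).** *Niceness of closed convex cones given by semidefinite representations is $\forall\mathbb R$-complete. Hardness holds for facially exposed cones given by SOC representations, and for such cones in $\mathbb R^5$ the problem is co-NP-hard.*

*Proof.* Let $C=C_{\tilde\rho}$ be a set from the proof of Theorem 4.3 or 4.4. Homogenize its representation with a variable $\lambda$ and add the constraints $|x_i|\le\lambda$. Since $C$ lies in the unit ball, this represents $\operatorname{cone}(C\times\{1\})$. This cone is facially exposed by [6, Proposition 4.2]. Membership follows from Theorem 4.1. □

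**Theorem 6.2 (Unbounded sets).**

*(i) The set $C=\{(x,t)\mid t\ge e^x\}$ is nice, but $\overline{\operatorname{cone}}(C\times\{1\})$ is not.*

*(ii) Let $C\subseteq\mathbb R^n$ be nonempty, closed and convex, and put $P:=\{(x,t)\mid x\in C,\ t\ge\|x\|^2\}$. Then $C$ is nice if and only if $\mathcal K:=\overline{\operatorname{cone}}(P\times\{1\})$ is nice.*

*Proof.* (i) All proper faces of $C$ are points, so $C$ is nice. Its lifting is the exponential cone, whose faces are described in [7]. The functional $-x$ is nonnegative on the face $\mathbb R_-\times\mathbb R_+\times\{0\}$. A nonnegative extension would bound $x$ from above on $C$, which is impossible.

(ii) If $\mathcal K$ is nice, then so is $P$ by [6, Theorem 4.5(i)]. Hence $\delta_C+\|\cdot\|^2$ is vertically nice, and its domain $C$ is nice.

Conversely, let $C$ be nice. By Lemma 2.1, $C\times\mathbb R$ and $\operatorname{epi}\|\cdot\|^2$ are nice. So is their intersection $P$, by [6, Proposition 4.4(ii)]. By [16, Theorem 8.2], $\mathcal K$ is the union of $\operatorname{cone}(P\times\{1\})$ and the ray $R=\{(0,t,0)\mid t\ge0\}$. The faces contained in $R$ are nice, since the coordinate $t$ is nonnegative on $\mathcal K$.

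Any other face $E$ has the same span as $F\times\{1\}$, where $F:=\{p\mid(p,1)\in E\}$ is a face of $P$. A linear functional that is nonnegative on $E$ gives an affine function that is nonnegative on $F$. Its extension to $P$ gives a linear functional that is nonnegative on $\mathcal K$ and agrees with the original one on $E$. □

## 7 Concluding Remarks

For functions with nice domains, vertical niceness is exactly what the dual (1.2) needs in order to be valid for all affine constraints and linear perturbations. We determined the complexity of this condition for semidefinite representations, and its descriptive complexity for compact sets and for functions on a half-space. From dimension four on, knowing that a compact set is facially and tangentially exposed removes neither the co-NP-hardness nor the coanalytic lower bound.

Two gaps remain. Theorem 4.5 gives hardness only, and we have not shown that the problem belongs to $\forall\exists\mathbb R$. Also, we do not know whether the fixed-dimensional problems of Theorem 4.4 are $\forall\mathbb R$-hard.

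## A Proofs of Section 2

*Proof of Lemma 2.1.* For all $s$ and $u$,
$$(f_{|F})^*(s)\le f^*(u)+\sigma_{\operatorname{aff}F}(s-u).$$
Suppose that the left side is finite, and put $\ell:=\langle s,\cdot\rangle-(f_{|F})^*(s)$. The reverse inequality says that $\langle u,\cdot\rangle-f^*(u)\ge\ell$ on $\operatorname{aff}F$. An affine function that is nonnegative on an affine set is constant there. So the reverse inequality holds exactly when $\ell$ agrees on $F$ with an affine minorant of $f$ of slope $u$.

Every affine minorant of $f_{|F}$ is such an $\ell$ minus a nonnegative constant, which proves the first claim. For the second, take $f=\delta_C$ and change signs. □

*Proof of Lemma 2.2.* Let $F$ be the minimal face containing $\bar a$. It contains every $a_i$. Since $\bar a\in\operatorname{ri}F$, it consists of those $p\in C$ for which $p+\lambda q=(1+\lambda)\bar a$ holds with some $q\in C$ and $\lambda\ge1$. So (N1) says that $\ell\ge0$ on $F$, and then (N2) shows that $F$ is not nice.

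Conversely, let $F$ be a face that is not nice. Choose $\ell\ge0$ on $F$ with no nonnegative extension, and choose $a_0,\dots,a_n\in F$ with affine hull $\operatorname{aff}F$. Then $\bar a\in\operatorname{ri}F$, and (N1) and (N2) hold.

Now let $C=\operatorname{epi}f$ and $e:=(0,1)$. If $F$ is vertical, we may replace each $a_i$ by $a_i+e$, which gives $\bar a-e\in C$. Conversely, suppose that $\bar a-e\in C$. Then $\bar a+te\in F$ for all $t\ge0$. For $p\in F$, with $q$ and $\lambda$ as above,
$$(p+te)+\lambda q=(1+\lambda)\Big(\bar a+\frac{t}{1+\lambda}e\Big).$$
Hence $p+te\in F$, and $F$ is vertical. □

*Proof of Proposition 2.3.* Every such $g$ is vertically nice by [6, Corollary 4.11(i)], so "only if" follows from [6, Theorem 4.13].

For the converse, let $F$ be a face of $\operatorname{dom}f$ and let $\ell$ be an affine minorant of $f_{|F}$. Put $V:=\operatorname{aff}F$ and $g:=\delta_V-\ell$. Then $F^1_{\min}=F$ and $F^2_{\min}=V$, and the value of (1.1) is finite and nonnegative. Let $(\lambda,v,w)$ solve (1.2). For every $a\in V$,
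$$\sigma_V(v)\ge\langle v,a\rangle,\qquad\sigma_V(w)\ge\langle w,a\rangle,\qquad g^*(\lambda-w)\ge\langle\lambda-w,a\rangle+\ell(a).$$
With $u:=-\lambda-v$, nonnegativity of the dual value gives $\langle u,a\rangle-f^*(u)\ge\ell(a)$ on $V$. The difference is constant on $V$, so $\ell$ extends to an affine minorant of $f$. By Lemma 2.1, (2.1) holds for every face. Since $\operatorname{dom}f$ is nice, $f$ is vertically nice. □
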